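\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\hbA}{\boldsymbol{\hat A}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof for Long-Context Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

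\begin{abstract}
This paper gives an elementary proof of the theorem of Y\"uksel, Even and Flammarion that constrained least squares learns a linear autoregression with context length $p$ at the \textit{i.i.d.}\ rate, up to logarithmic factors, without mixing.
The parallelogram law and a Cholesky factorization reduce the exponential moment of the excess loss to an inequality for one real random variable, and one union bound finishes the argument.
The proof keeps the original assumptions and estimator, and it reduces four logarithmic factors to one.
It also covers \textit{(i)} low-rank systems and \textit{(ii)} misspecified context lengths, where we show that the published bound is false and prove a version with a bias term.
\end{abstract}

\section{Introduction}

A basic task in control and time series analysis is to recover a dynamical system from its trajectories.
In a \emph{long-context} linear system, the state $x_t\in\R^d$ evolves as
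\begin{equation}\label{eq:model}
    x_t=\sum_{j=1}^p A_j^\star x_{t-j}+\xi_t\,,
\end{equation}
where $\xi_t$ is noise and $\bA^\star=(A_1^\star,\ldots,A_p^\star)$ is unknown.
The main theorem of \citet{yef}, henceforth YEF, states that $N$ trajectories of length $T$ determine $\bA^\star$ up to a squared Frobenius error of order $pd^2/(N(T-p))$, ignoring logarithms.
There is no mixing time in the bound and no minimal sample size.

The argument of YEF treats the quadratic and linear parts of the excess loss separately.
It first seeks uniform lower and upper bounds on them from the Hanson--Wright inequality and a net.
It then compares the two parts using a Freedman inequality for unbounded increments, a peeling argument and a second net.
We keep the excess loss in one piece, which leads to three contributions.

\textbf{(i)} We prove the main theorem (Theorem~4.1 of YEF) from one exponential moment and one net.
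The proof uses neither the Hanson--Wright nor the Freedman inequality, and it needs no peeling and no bound on the empirical covariance.
Its probabilistic tools are the Cauchy--Schwarz and Markov inequalities.

\textbf{(ii)} The same proof gives the low-rank theorem (Theorem~4.2 of YEF), and extends both theorems to approximate and unconstrained minimizers.
The bounds have a single logarithmic factor and are additive in $\ln(1/\delta)$.

\textbf{(iii)} We give a counterexample to the extension to misspecified context lengths (Theorem~4.3 of YEF), and we prove a replacement that accounts for the bias.

\section{Related works}

For $p=1$, mixing-free rates for least squares are due to \citet{simchowitz} and \citet{sarkar}, who combine a lower bound on the empirical covariance with a martingale bound.
\citet{ziemann22} and \citet{tutorial} simplify the covariance bound by integrating out the noise one block at a time, and they cover $p>1$.
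Their blocks must have length at least $p$, which leads to a requirement of order $p^2d$ samples; this exceeds $pd^2$ for long contexts.
We borrow their successive integration, and our Lemma~\ref{lem:scalar} is a scalar relative of Proposition~3.1 of \citet{tutorial}.
The Cholesky factorization is what lets us integrate one coordinate at a time, whatever the value of $p$.

Bounding an exponential moment of the whole excess loss is the classical Hellinger approach to maximum likelihood; see, e.g., \citet{zhang}.
The closest work to ours in method is \citet{ziemann24}, who uses this approach to avoid covariance bounds for first-order systems with Gaussian noise.
\citet{shekhtman} develop it for general models observed through many trajectories.
These arguments need the loss to be a negative log-likelihood, which the square loss is not under general sub-Gaussian noise.
Proposition~\ref{prop:moment} supplies the corresponding inequality for such noise.

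The remaining devices are standard.
Absorbing a linear noise term into a quadratic one is the offset technique of \citet{liang}, used for dependent data by \citet{ziemanntu}.
Controlling the lower tail of a nonnegative variable by its second moment appears in \citet{maurer}.
For stationary Gaussian processes, \citet{basu} bound the population covariance from below by using an upper bound on the autoregressive polynomial; our singular value inequality \eqref{eq:singular} plays the same role.

\section{Problem setting}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_1(M)\geq s_2(M)\geq\cdots$ for singular values.
A triangular matrix is \emph{unit} if its diagonal entries equal $1$.

\subsection{Data generation process}

The setting is that of YEF.
We observe $N$ independent trajectories $(x_t^{(n)})_{1\leq t\leq T}$ of \eqref{eq:model}, with $T>p$ and $x_t^{(n)}=0$ for $t\leq0$.

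\begin{assumption}\label{hyp:noise}
The coordinates of all the vectors $\xi_t^{(n)}$ are independent and centered, with variance $\sigma^2>0$.
For some $\nu\geq1$, each normalized coordinate $z=(\xi_t^{(n)})_i/\sigma$ satisfies $\E e^{uz}\leq e^{\nu^2u^2/2}$ for all $u\in\R$.
\end{assumption}

YEF express sub-Gaussianity through the $\psi_2$-norm.
The two forms are equivalent, with $\nu$ a universal multiple of the bound on $\|z\|_{\psi_2}$ \citep[Proposition~2.5.2]{vershynin}.

Let $S\in\R^{T\times T}$ have ones just below the diagonal and zeros elsewhere.
For $\bA=(A_1,\ldots,A_p)\in\R^{d\times pd}$, the matrix $M_{\bA}=\sum_{j=1}^pS^j\otimes A_j$ maps a trajectory to its sequence of predictions $(\sum_jA_jx_{t-j})_{t\leq T}$.\footnote{The index ranges in Definitions~3.1 and~3.2 of YEF contain misprints. Our $M_{\bA}$ and $L_\star$ are the matrices determined by the identities displayed just after those definitions.}
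It is strictly lower triangular and contains each $A_j$ as a block, and
\begin{equation}\label{eq:M}
    \max_j\|A_j\|_\op\leq\|M_{\bA}\|_\op\leq\sum_j\|A_j\|_\op\,.
\end{equation}
The matrix $L_\star=(I-M_{\bA^\star})^{-1}$ maps the noise to the trajectory.
Its condition number is $\kappa=\|L_\star\|_\op\|L_\star^{-1}\|_\op\geq1$.

\begin{assumption}\label{hyp:D}
We have $\|M_{\bA^\star}\|_\op\leq D$ for a known $D\geq1$.
\end{assumption}

\subsection{Constrained least squares}

The estimators minimize the square loss
\begin{equation*}
    \cL(\bA)=\frac1{NT}\sum_{n=1}^N\sum_{t=p}^T\Big\|x_t^{(n)}-\sum_{j=1}^pA_jx_{t-j}^{(n)}\Big\|^2
\end{equation*}
over a compact set specified by a rank $1\leq r\leq d$ and a context length $1\leq p'\leq p$:
\begin{equation*}
    \cA_{r,p'}(D)=\big\{\bA:\ \|M_{\bA}\|_\op\leq D,\ \ \rank(A_j)\leq r\text{ for all }j,\ \ A_j=0\text{ for }j>p'\big\}\,.
\end{equation*}
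In $\cA_{d,p}(D)$ only the norm constraint remains.
For $0<\delta<1$, our bounds are stated in terms of
\begin{equation*}
    \Lambda_{r,p'}(\delta)=320\,\nu^4\Big(p'dr\ln(2\kappa dNT)+\ln\frac1\delta\Big)\,.
\end{equation*}

\section{Long-context linear system identification}

Assumptions~\ref{hyp:noise} and~\ref{hyp:D} are in force from now on.
We have not optimized numerical constants.

\begin{theorem}\label{thm:full}
With probability at least $1-\delta$, every minimizer $\hbA$ of $\cL$ over $\cA_{d,p}(D)$ satisfies
\begin{equation*}
    \|\hbA-\bA^\star\|_F^2\leq\frac{72D^2\Lambda_{d,p}(\delta)}{N(T-p)}
    =C\nu^4D^2\,\frac{pd^2\ln(2\kappa dNT)+\ln(1/\delta)}{N(T-p)}\,,
\end{equation*}
where $C=72\cdot320$.
\end{theorem}

This implies Theorem~4.1 of YEF, whose bound is $C(\delta)D^2\frac{pd^2}{N(T-p)}\mathrm{polylog}(\kappa,p,d,N,T)$.
There, $C(\delta)$ is cubic in $\ln(1/\delta)$ and the polylogarithm has degree four.
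Here both have degree one.

\paragraph{Low-rank setting.}
A rank constraint replaces $d^2$ by $dr$, and we obtain Theorem~4.2 of YEF with the same improvements.

\begin{theorem}\label{thm:low}
Suppose that $\rank(A_j^\star)\leq r$ for all $j$.
With probability at least $1-\delta$, every minimizer $\hbA$ of $\cL$ over $\cA_{r,p}(D)$ satisfies
\begin{equation*}
    \|\hbA-\bA^\star\|_F^2\leq\frac{72D^2\Lambda_{r,p}(\delta)}{N(T-p)}\,.
\end{equation*}
\end{theorem}

\paragraph{Misspecification.}
Let $p'<p$ and $\bA^\star_{1:p'}=(A_1^\star,\ldots,A_{p'}^\star,0,\ldots,0)$.
Theorem~4.3 of YEF assumes that $\|(M_{\bA^\star}-M_{\bA^\star_{1:p'}})L_\star\|_\op\leq D'$.
It asserts that the minimizer over $\cA_{r,p'}(D)$ estimates $\bA^\star_{1:p'}$ with squared error $D^2(D'+1)^2p'dr/(N(T-p))$, up to logarithms.
This error would vanish as $N\to\infty$.
However, the omitted lags are correlated with the fitted ones, and the usual omitted-variable bias remains.

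\begin{proposition}\label{prop:counter}
Take $d=r=p'=1$, $p=2$, $T=3$, $A_1^\star=A_2^\star=1/4$ and standard Gaussian noise.
The assumptions above hold with $D=D'=1$, but $\hat A_1\to A_1^\star+1/33$ almost surely as $N\to\infty$.
\end{proposition}

Once a bias term is included, the complexity term does depend on $p'$ in place of $p$.

\begin{proposition}\label{prop:mis}
Fix any $\bA^\circ\in\cA_{r,p'}(D)$ and let $\beta=NT\,\E[\cL(\bA^\circ)-\cL(\bA^\star)]/\sigma^2$.
With probability at least $1-2\delta$, every minimizer $\hbA$ of $\cL$ over $\cA_{r,p'}(D)$ satisfies
\begin{equation*}
    \|\hbA-\bA^\star_{1:p'}\|_F^2\leq\|\hbA-\bA^\star\|_F^2\leq\frac{72D^2}{N(T-p)}\Big(\Lambda_{r,p'}(\delta)+\frac{2\beta+1}{\delta}\Big)\,.
\end{equation*}
\end{proposition}

\section{Discussion}

\paragraph{Learning-without-mixing.}
Slow mixing makes $L_\star$ large, but $L_\star^{-1}=I-M_{\bA^\star}$ always has norm at most $1+D$.
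Our bound for a fixed candidate $\bA$ involves only the latter norm, so it holds for stable and explosive systems alike.
The condition number enters only through the mesh of the net, and therefore only through its logarithm.

\paragraph{Comparison with the original argument.}
The main difficulty is to bound $\|M_{\bA-\bA^\star}L_\star\xi\|$ from below, where $\xi$ is the noise along a trajectory, without paying for $\|L_\star\|_\op$.
Appendix~C.3 of YEF does this through the inequality $\|M_{\bA-\bA^\star}L_\star\xi\|\geq s_{\min}(L_\star)\|M_{\bA-\bA^\star}\xi\|$.
That inequality is valid for $d=1$, where the two matrices commute, but it can fail for $d\geq2$.
For example, take $p=1$, $T=3$, $A_1^\star=e_1e_2^\top$, $A_1-A_1^\star=e_1e_1^\top$ and $(\xi_1,\xi_2)=(e_2,-e_1)$: the left side is zero and the right side is not.
We compare singular values instead, which requires no commutation.

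\paragraph{Search space diameter $D$.}
Covering $\cA_{r,p'}(D)$ at a fixed precision would put $D$ inside the logarithm.
We avoid this by first shrinking each candidate towards $\bA^\star$, which convexity of the loss allows.
Convexity also removes the constraint altogether once $N(T-p)$ is of order $p^2dr$ up to logarithms (Corollary~\ref{cor:ols}), as in YEF.

\section{Conclusion}

The full-rank and low-rank rates for long-context identification follow from a single exponential moment of the excess loss, whose proof reduces to one dimension.
Under misspecification a bias term is unavoidable.
Our argument does not settle the question of YEF whether unconstrained least squares attains these rates with a sample size linear in $p$.

\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:sketch} explains the idea.
Appendices~\ref{app:tools} and~\ref{app:proof} contain the entire proof of Theorems~\ref{thm:full} and~\ref{thm:low}.
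Appendix~\ref{app:ext} treats approximate and unconstrained minimizers, and Appendix~\ref{app:mis} treats misspecification.

\section{Sketch of proof}\label{app:sketch}

Stack the data so that the true residuals are $\xi=Kx$, with $K$ unit lower triangular.
A candidate has residuals $(K-\Delta)x$, with $\Delta$ strictly lower triangular.
Let $y$ be the average of the two residual vectors and write their half-difference as $Hy$.
By the parallelogram law, the excess loss $F$ of the candidate satisfies
\begin{equation*}
    F/2=y^\top(I+H^\top H)y-\|\xi\|^2\,.
\end{equation*}
The map $\xi\mapsto y$ has determinant $1$.
For standard Gaussian noise, a change of variables therefore gives $\E e^{-F/4}=\det(I+H^\top H)^{-1/2}$, the Hellinger affinity of the two models.
If $K$ and $\Delta$ have bounded operator norms, this is exponentially small in $\|\Delta\|_F^2$.
A distant candidate is thus very unlikely to fit as well as the truth, and a union bound over candidates concludes.

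For other noise distributions, we cap the eigenvalues of $H^\top H$ and replace the change of variables by a Cholesky factorization.
The determinant then appears one diagonal entry at a time.

\section{Preliminary tools}\label{app:tools}

In this appendix, $\xi\in\R^m$ has independent coordinates, and each coordinate $z$ satisfies $\E z^2=1$ and $\E e^{uz}\leq e^{\nu^2u^2/2}$ for all $u$, where $\nu\geq1$.
Markov's inequality applied to $e^{\pm tz/\nu^2}$ gives
\begin{equation}\label{eq:tail}
    \P(|z|>t)\leq2e^{-t^2/(2\nu^2)}\,,\qquad\text{and hence}\qquad
    \E z^4\leq\int_0^\infty8t^3e^{-t^2/(2\nu^2)}\,dt=16\nu^4\,.
\end{equation}
We fix $\lambda=1/(32\nu^4)$.

\begin{lemma}\label{lem:scalar}
For $1\leq a\leq\sqrt2$ and $b\in\R$, we have $\E\exp\big(-\lambda[(az+b)^2-z^2]\big)\leq a^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $u=2\lambda(a^2-1)$, so that $0\leq u\leq1/(16\nu^4)$.
By Cauchy--Schwarz, the square of the left side is at most
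\begin{equation*}
    \E e^{-uz^2}\cdot\E e^{-4\lambda abz-2\lambda b^2}\,.
\end{equation*}
The second factor is at most $\exp(8\lambda^2a^2\nu^2b^2-2\lambda b^2)\leq1$, because $4\lambda a^2\nu^2\leq1$.
For the first, use $e^{-s}\leq1-s+s^2/2$ for $s\geq0$, then \eqref{eq:tail}, and finally $a^2-1\geq2\ln a$:
\begin{equation*}
    \E e^{-uz^2}\leq1-u+8\nu^4u^2\leq1-u/2\leq e^{-\lambda(a^2-1)}\leq a^{-2\lambda}\,.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:vector}
Let $W$ be a fixed unit lower triangular matrix, let $y=W\xi$, and let $P$ be a fixed symmetric matrix with $0\preceq P\preceq I$.
Then
\begin{equation*}
    \E\exp\big(-\lambda[y^\top(I+P)y-\|\xi\|^2]\big)\leq\det(I+P)^{-\lambda/2}\leq e^{-\lambda\Tr(P)/4}\,.
\end{equation*}
\end{lemma}

\begin{proof}
The Cholesky factorization, with the coordinates taken in reverse order, gives $I+P=R^\top R$ with $R$ \emph{lower} triangular and with positive diagonal entries $a_1,\ldots,a_m$.
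Each $a_i$ is an eigenvalue of $R$, and $\|v\|\leq\|Rv\|\leq\sqrt2\|v\|$ for all $v$, so $1\leq a_i\leq\sqrt2$.
The matrix $RW$ is lower triangular with the same diagonal.
Therefore
\begin{equation*}
    y^\top(I+P)y-\|\xi\|^2=\|RW\xi\|^2-\|\xi\|^2=\sum_{i=1}^m\big[(a_i\xi_i+b_i)^2-\xi_i^2\big]\,,
\end{equation*}
where $b_i$ depends only on the coordinates $\xi_1,\ldots,\xi_{i-1}$.
Integrate out $\xi_m,\xi_{m-1},\ldots,\xi_1$ in turn using Lemma~\ref{lem:scalar}.
The expectation is at most $\prod_ia_i^{-\lambda}=\det(I+P)^{-\lambda/2}$.
The last inequality follows from $\ln(1+s)\geq s/2$ on $[0,1]$.
\end{proof}

\section{Proof of Theorems~\ref{thm:full} and~\ref{thm:low}}\label{app:proof}

\subsection{Main result}

\begin{theorem}\label{thm:master}
With probability at least $1-\delta$, every $\bA\in\cA_{r,p'}(D)$ satisfies
\begin{equation*}
    \|\bA-\bA^\star\|_F^2\leq\frac{72D^2}{N(T-p)}\Big(\Lambda_{r,p'}(\delta)+\frac{NT}{\sigma^2}\big[\cL(\bA)-\cL(\bA^\star)\big]_+\Big)\,,
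\end{equation*}
where $[s]_+=\max\{s,0\}$.
\end{theorem}

In Theorems~\ref{thm:full} and~\ref{thm:low}, $\bA^\star$ is feasible, so $\cL(\hbA)\leq\cL(\bA^\star)$.
Both are therefore cases of Theorem~\ref{thm:master} with $p'=p$.

\subsection{Exponential moment of the excess loss}

Dividing the data by $\sigma$, we may assume that $\sigma=1$.
Let $m=dNT$, and stack the states and the noise into $x,\xi\in\R^m$, one trajectory after another, each in order of time.
Then $Kx=\xi$, where $K=I_N\otimes(I-M_{\bA^\star})$ is unit lower triangular.
Setting $k=\|K\|_\op$, we have
\begin{equation}\label{eq:k}
    k\leq1+D\leq2D\,,\qquad k\|x\|\leq\kappa\|\xi\|\,.
\end{equation}
For $\Delta\in\R^{m\times m}$, define
\begin{equation*}
    F(\Delta)=\|\xi-\Delta x\|^2-\|\xi\|^2\,,\qquad Z(\Delta)=\frac{\|\Delta\|_F^2}{18k^2}-F(\Delta)\,.
\end{equation*}

\begin{proposition}\label{prop:moment}
If $\Delta$ is a fixed strictly lower triangular matrix with $\|\Delta\|_\op\leq k$, then $\E e^{\lambda Z(\Delta)/2}\leq1$.
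\end{proposition}

\begin{proof}
The matrix $J=K-\Delta/2$ is unit lower triangular, and $\|J\|_\op\leq3k/2$.
Let $y=Jx=JK^{-1}\xi$ and $H=\Delta J^{-1}/2$.
Then $\xi=y+Hy$ and $\xi-\Delta x=y-Hy$, so the parallelogram law gives
\begin{equation*}
    F(\Delta)/2=y^\top(I+H^\top H)y-\|\xi\|^2\,.
\end{equation*}
Since $\Delta=2HJ$, we have $\Delta\Delta^\top\preceq9k^2HH^\top$, and hence
\begin{equation}\label{eq:singular}
    s_i(H)\geq s_i(\Delta)/(3k)\qquad\text{for all }i\,.
\end{equation}
Form $P$ from $H^\top H$ by keeping an orthonormal eigenbasis and lowering each eigenvalue $s_i(H)^2$ to $s_i(\Delta)^2/(9k^2)$.
Then $P\preceq H^\top H$, $0\preceq P\preceq I$ and $\Tr(P)=\|\Delta\|_F^2/(9k^2)$.
Lemma~\ref{lem:vector} with $W=JK^{-1}$ gives $\E e^{-\lambda F(\Delta)/2}\leq\exp\big(-\lambda\|\Delta\|_F^2/(36k^2)\big)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

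Write $\cA=\cA_{r,p'}(D)$ and $\ell=\ln(2\kappa m)$.

\paragraph{Reduction.}
Let $\Pi$ be the projection of $\R^{Td}$ that sets the blocks with $t<p$ to zero, and let $\theta=k/(2D)\in(0,1]$.
For $\bA\in\cA$, put
\begin{equation*}
    \Delta_{\bA}=\theta\,I_N\otimes(\Pi M_{\bA-\bA^\star})\,.
\end{equation*}
This matrix is strictly lower triangular, and $\|\Delta_{\bA}\|_\op\leq2D\theta=k$.
Each of the last $T-p$ block rows of $M_{\bA-\bA^\star}$ contains all the blocks $A_j-A_j^\star$, so
\begin{equation*}
    \frac{\|\Delta_{\bA}\|_F^2}{18k^2}\geq\frac{N(T-p)}{72D^2}\|\bA-\bA^\star\|_F^2\,.
\end{equation*}
By the definition and the convexity of $\cL$,
\begin{equation*}
    F(\Delta_{\bA})=NT\big[\cL\big(\bA^\star+\theta(\bA-\bA^\star)\big)-\cL(\bA^\star)\big]\leq NT\big[\cL(\bA)-\cL(\bA^\star)\big]_+\,.
\end{equation*}
It thus suffices to show that $\sup_{\bA\in\cA}Z(\Delta_{\bA})\leq\Lambda_{r,p'}(\delta)$ with probability at least $1-\delta$.

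\paragraph{Discretization.}
By \eqref{eq:M} and the singular value decomposition, each $\bA\in\cA$ can be written as $A_j=DU_jV_j^\top$ for $j\leq p'$, where $U_j,V_j\in\R^{d\times r}$ have operator norm at most $1$.
Fix one such factorization for each $\bA$.
Its entries form a point of $[-1,1]^{2p'dr}$.
Cut this cube into $\lceil2/h\rceil^{2p'dr}$ cells of side at most $h=(\kappa m)^{-2}$, and keep one $\bA$ from each occupied cell.
This gives a deterministic set $\cN\subseteq\cA$ with $\ln|\cN|\leq4p'dr\ell$.

Given $\bA\in\cA$, let $\bA'\in\cN$ come from the same cell, and write $\Delta=\Delta_{\bA}$ and $\Delta'=\Delta_{\bA'}$.
Corresponding factors differ by at most $dh$ in operator norm, so $\|A_j-A_j'\|_\op\leq2Ddh$.
By \eqref{eq:M}, $\|\Delta-\Delta'\|_\op\leq kp'dh\leq k/(\kappa^2m)$.
Together with \eqref{eq:k}, this gives
\begin{align*}
    \big|\|\Delta\|_F^2-\|\Delta'\|_F^2\big|&\leq m\|\Delta-\Delta'\|_\op\|\Delta+\Delta'\|_\op\leq2k^2\,,\\
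    |F(\Delta)-F(\Delta')|&\leq\|(\Delta-\Delta')x\|\,\|2\xi-(\Delta+\Delta')x\|\leq\frac{\|\xi\|}{\kappa m}\cdot4\kappa\|\xi\|\leq4\|\xi\|_\infty^2\,.
\end{align*}
Hence $Z(\Delta)\leq Z(\Delta')+1/9+4\|\xi\|_\infty^2$.

\paragraph{Union bound.}
By Proposition~\ref{prop:moment} and Markov's inequality, and by \eqref{eq:tail}, each of the bounds
\begin{equation*}
    \max_{\bA'\in\cN}Z(\Delta_{\bA'})\leq64\nu^4\ln\frac{2|\cN|}{\delta}\,,\qquad
    \|\xi\|_\infty^2\leq2\nu^2\ln\frac{4m}{\delta}
\end{equation*}
fails with probability at most $\delta/2$.
Suppose that both hold.
Since $m\geq2$, we have $\ell\geq\ln4$, so that $\ln2\leq\ell/2$ and $\ln(4m)\leq3\ell/2$.
Therefore
\begin{align*}
    \sup_{\bA\in\cA}Z(\Delta_{\bA})
    &\leq256\nu^4p'dr\ell+64\nu^4\ln\frac2\delta+\frac19+8\nu^2\ln\frac{4m}\delta\\
    &\leq301\nu^4p'dr\ell+72\nu^4\ln\frac1\delta\ \leq\ \Lambda_{r,p'}(\delta)\,.
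\end{align*}
This completes the proof.\qed

\begin{remark}
The appendix of YEF sums the loss from $t=1$ and centers the norm constraint at $\bA^\star$.
The first variant follows by taking $\Pi=I$.
The second follows by applying Theorem~\ref{thm:master} with $2D$ in place of $D$.
\end{remark}

\section{Approximate and unconstrained minimization}\label{app:ext}

Theorem~\ref{thm:master} holds for all candidates at once.
Theorems~\ref{thm:full} and~\ref{thm:low} therefore extend, with their bounds doubled, to every feasible point whose loss is within $\sigma^2\Lambda_{r,p}(\delta)/(NT)$ of the minimum, where $r=d$ for Theorem~\ref{thm:full}.
The next corollary drops the norm constraint.
For $r=d$ it applies to ordinary least squares.

\begin{corollary}\label{cor:ols}
Suppose that $\rank(A_j^\star)\leq r$ for all $j$.
Let $r'=\min\{2r,d\}$ and assume that $N(T-p)>288\,p\,\Lambda_{r',p}(\delta)$.
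With probability at least $1-\delta$, every $\bA$ with blocks of rank at most $r$ and with $\cL(\bA)\leq\cL(\bA^\star)$ satisfies
\begin{equation*}
    \|\bA-\bA^\star\|_F^2\leq\frac{288D^2\Lambda_{r',p}(\delta)}{N(T-p)}\,.
\end{equation*}
\end{corollary}

\begin{proof}
Work on the event of Theorem~\ref{thm:master} for $\cA_{r',p}(2D)$.
Let $\bA'$ be any point of the segment from $\bA^\star$ to $\bA$ with $\|\bA'-\bA^\star\|_F^2\leq D^2/p$.
By \eqref{eq:M} and Cauchy--Schwarz, $\|M_{\bA'-\bA^\star}\|_\op\leq D$, so $\bA'\in\cA_{r',p}(2D)$.
By convexity, $\cL(\bA')\leq\cL(\bA^\star)$.
Thus $\bA'$ satisfies the stated bound, which is strictly less than $D^2/p$.
The segment therefore never reaches squared distance $D^2/p$ from $\bA^\star$, and we may take $\bA'=\bA$.
\end{proof}

\section{Misspecification}\label{app:mis}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By \eqref{eq:M}, $\|M_{\bA^\star}\|_\op\leq1/2$.
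Hence $\|L_\star\|_\op\leq2$, and $D=D'=1$ are admissible.
The states are $x_1=\xi_1$, $x_2=x_1/4+\xi_2$ and $x_3=(x_2+x_1)/4+\xi_3$, so
\begin{equation*}
    \E x_1^2=1\,,\qquad\E x_2^2=\frac{17}{16}\,,\qquad\E x_1x_2=\frac14\,,\qquad\E x_2x_3=\frac{21}{64}\,.
\end{equation*}
The estimator $\hat A_1$ is the projection onto $[-1,1]$ of the ratio below.
By the strong law of large numbers,
\begin{equation*}
    \frac{\sum_n\big(x_1^{(n)}x_2^{(n)}+x_2^{(n)}x_3^{(n)}\big)}{\sum_n\big((x_1^{(n)})^2+(x_2^{(n)})^2\big)}
    \longrightarrow\frac{37/64}{33/16}=\frac14+\frac1{33}\,.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mis}]
The first inequality holds because $\hat A_j=0$ for $j>p'$.
For the second, take $\sigma=1$ and use the notation of Appendix~\ref{app:proof}.
The matrix $G=\big(I_N\otimes(\Pi M_{\bA^\circ-\bA^\star})\big)K^{-1}$ is strictly lower triangular, and
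\begin{equation*}
    NT\big[\cL(\hbA)-\cL(\bA^\star)\big]\leq NT\big[\cL(\bA^\circ)-\cL(\bA^\star)\big]=\|G\xi\|^2-2\langle\xi,G\xi\rangle\eqqcolon Y\,.
\end{equation*}
The products $\xi_i\xi_j$ of coordinates with $i>j$ are centered and orthonormal.
Hence $\beta=\E Y=\|G\|_F^2=\E\langle\xi,G\xi\rangle^2$, and $\E|Y|\leq\beta+2\sqrt\beta\leq2\beta+1$.
By Markov's inequality, $|Y|\leq(2\beta+1)/\delta$ with probability at least $1-\delta$.
Combining this with Theorem~\ref{thm:master} gives the result.
\end{proof}

\end{document}
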